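# Necessary and Sufficient Conditions for Polyak–Ruppert Averaging under Correlated Gradient Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When gradient errors are weighted sums of past innovations, averaged stochastic gradient descent (SGD) is known to be asymptotically normal if the cumulative weights stabilize and the single-step error decays fast enough. We replace the decay hypothesis by two conditions on discounted sums of the weights. They are sufficient for all step-size exponents in $(0,1)$ and for general norming sequences. They are also necessary for each objective in an explicit class, which in the usual $\sqrt T$ regime contains every smooth, strongly convex scalar objective with nonzero third derivative at its minimizer. Only second moments are used. It follows that nonnegatively correlated errors need no decay at all, although the known decay threshold cannot be lowered for general weights. When the errors also depend on the current iterate, exactly one further condition is required. We also determine the smallest downstream variance compatible with a given single-step accuracy.

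## 1 Introduction

Take the scalar test problem of the note [1],

$$F'(\theta)=\theta+\tanh\theta-m,\qquad X_t\sim N(m,1),$$

now with $m\ne0$. Run SGD with step size $t^{-2/3}$, substituting for $m$ the estimate

$$\hat m_t=(1-t^{-1/4})\hat m_{t-1}+t^{-1/4}X_t .$$

Its mean squared error (MSE) is of order $t^{-1/4}$, which is too large for the Polyak–Ruppert (PR) central limit theorem (CLT) of [1]. We show that the CLT nevertheless holds, with variance $F''(\theta^*)^{-2}$.

Example 1 below gives a second unbiased linear estimate of $m$. It has the same limiting cumulative variance and the smaller MSE $O(t^{-1/2})$, yet the CLT fails. Which property of the weights separates the two cases?

With step size of order $t^{-\alpha}$, SGD remembers roughly its last $t^\alpha$ gradients. What matters is the error accumulated over this memory. It can make the average lag behind the cumulative error, and its square can create a bias through the nonlinearity of the gradient. We prove that these are the only obstructions for additive errors. For errors that depend on the iterate there is one more, the area swept out by the weights.

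## 2 Related work

Iterate averaging is due to Ruppert [2] and Polyak and Juditsky [3]. The closest result is Theorem 2 of [1], whose weighted historical model and covariance formula we adopt. It assumes a Lipschitz Hessian, $1/2<\alpha<1$, and single-step MSE $O(t^{-\beta})$ with $\beta>\max\{1/2,2\alpha-1\}$. Mokkadem and Pelletier [4] treat recursive auxiliary estimators when both gain exponents exceed $1/2$. These results give sufficient conditions only.

More recent work includes functional CLTs for Markovian data [5], a stabilization threshold for dynamic preconditioners [6], and lower bounds for inference based on the curvature bias of averaged SGD [7]. Chandak et al. [8] bound moments of the iterates under stationary long-range dependent noise. Lin, Wang and Zhou [9] analyze sample reuse in natural policy gradient.

Exact noise conditions go back to Wang, Chong and Kulkarni [10, 11]. They characterize pathwise convergence, pathwise rates, and convergence of the average in the linear case. We take from them the idea of testing the noise through a discounted average, which also appears in [8]. We know of no earlier characterization of the nonlinear PR limit law for general historical weights.

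Several proof devices are classical. Summation by parts and comparison with a linear recursion appear in [3, 4], and the change of variables in Appendix A.4 is a perturbed-state argument [12]. That small oscillations can act through their area is familiar from rough path theory [13].

### 2.1 Our Contributions

1. **An exact criterion.** Theorem 1 contains the CLT of [1], weakens its hypotheses, and adds a converse. Corollary 2 removes the decay hypothesis for nonnegatively correlated errors. It also shows that no improvement stated in terms of $\beta$ alone is possible.
2. **Errors that depend on the iterate.** Theorem 3 characterizes the signed scalar weights for which the CLT holds over a class of smooth random gradient fields.
3. **The accuracy–variance trade-off.** Proposition 4 refines the variance bound of [1] to an exact curve. Minimal downstream variance rules out MSE $O(1/t)$, but an arbitrarily slowly growing extra factor suffices.

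## 3 Main results

We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_F$ for the Frobenius norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$.

**Assumption 1 (Objective regularity).**

- (a) $F:\mathbb R^p\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $\theta^*$.
- (b) For some symmetric $H$ and some $\kappa\in(1,2]$,
$$\rho(e):=\nabla F(\theta^*+e)-He=O(|e|^\kappa)\quad\text{as }e\to0 .$$

A Lipschitz Hessian gives $\kappa=2$. Put

$$\Psi(x)=(1+x^\kappa)^{1/\kappa}-1\asymp\min\{x,x^\kappa\}.$$

Then $\mu I\preceq H\preceq LI$, and $|\rho(e)|\le C\Psi(|e|)$ for all $e$.

Let $D>0$ and $0<\alpha<1$. Starting from any random $\theta_1$, define

$$\theta_{t+1}=\theta_t-\eta_t[\nabla F(\theta_t)+n_t],\qquad \eta_t=Dt^{-\alpha},\qquad n_t=\sum_{s\ge1}W_{t,s}\varepsilon_s+\delta_t. \tag{3.1}$$

The $\varepsilon_s$ are i.i.d. and centered with finite covariance $Q$. The matrices $W_{t,s}$ are deterministic, and finitely many are nonzero for each $t$. The $\delta_t$ are square integrable. Set $K_{T,s}=\sum_{t\le T}W_{t,s}$ and $\bar\theta_T=T^{-1}\sum_{t\le T}\theta_t$.

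**Assumption 2 (Cumulative weights).** For a positive nondecreasing sequence $\sigma_T$, regularly varying with index $h>0$,

$$\frac1{\sigma_T^2}\sum_sK_{T,s}QK_{T,s}^\top\to\Sigma,\qquad \max_s\frac{|K_{T,s}|}{\sigma_T}\to0,\qquad \frac1{\sigma_T}\sum_{t\le T}\delta_t\xrightarrow{p}0 .$$

Define the discounted error, its size, and the window average of a sequence $f$ by

$$z_t=(1-t^{-\alpha})z_{t-1}+n_t,\qquad r_t=\|z_t\|,\qquad \langle f\rangle_T=T^{-\alpha}\sum_{T-T^\alpha<t\le T}f_t,$$

with $z_0=0$. The *lag* and *energy* conditions are

$$\langle r\rangle_T=o(\sigma_T), \tag{C1}$$

$$\sum_{t\le T}\Psi(t^{-\alpha}r_t)=o(\sigma_T). \tag{C2}$$

When $\delta_t\equiv0$, the numbers $r_t$ depend only on the weights, $Q$ and $\alpha$.

Call $F$ *skewed* if there is a vector $v$ such that

$$v^\top\rho(e)\ge\Psi(|e|) \tag{3.2}$$

for all $e$ near zero. If $h\ge\alpha$, we require (3.2) for all $e$. For $p=1$, $\kappa=2$ and $h<\alpha$, it suffices that $F'''(\theta^*)$ exists and is nonzero.

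**Theorem 1 (Exact criterion for the PR limit).** *Under Assumptions 1 and 2, consider the statement*

$$\frac T{\sigma_T}(\bar\theta_T-\theta^*)\Rightarrow N(0,H^{-1}\Sigma H^{-1}). \tag{3.3}$$

- (i) *Conditions (C1) and (C2) imply (3.3).*
- (ii) *If $\delta_t\equiv0$ and $F$ is skewed, then (3.3) holds if and only if (C1) and (C2) hold.*
- (iii) *If $\delta_t\equiv0$, and either (C2) holds or $F$ is quadratic, then (3.3) holds if and only if (C1) holds.*

Skewed objectives exist for every $H\succ0$ and every $\kappa$. Take $F(\theta^*+e)=\frac12e^\top He+\epsilon e_1\Psi(|e|)$ with $\epsilon>0$ small. The function $e_1\Psi(|e|)$ has bounded Hessian and gradient $O(|e|^\kappa)$, and its derivative in $e_1$ is at least $\Psi(|e|)$. So for $\delta_t\equiv0$, the CLT holds for all objectives exactly when (C1) and (C2) hold. We do not claim that (C2) is necessary for an individual objective that is not skewed.

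By *the setting of [1]* we mean $\kappa=2$, $1/2<\alpha<1$, $\sigma_T=\sqrt T$ and

$$n_t=\xi_{t+1}+b_t,\qquad b_t=\sum_{s\le t}W_{t,s}\varepsilon_s+\delta_t .$$

Here the pairs $(\xi_s,\varepsilon_s)$ are i.i.d. and centered, with $\operatorname{Cov}\xi_s=S$ and $\operatorname{Cov}(\xi_s,\varepsilon_s)=C_0$. The error $b_t$ satisfies Assumption 2 with limit $\Gamma$, and $T^{-1}\sum_sK_{T,s}\to K$. Treating each pair as one innovation puts this model in the form (3.1), with

$$\Sigma=S+\Gamma+C_0K^\top+KC_0^\top .$$

**Corollary 2 (The role of single-step decay).** *In the setting of [1], put $\beta_*=\max\{1/2,2\alpha-1\}$.*

- (a) *If $\mathbb E|b_t|^2=O(t^{-\beta})$ with $\beta>\beta_*$, then (3.3) holds. This recovers the CLT of [1].*
- (b) *If $\delta_t\equiv0$ and $\mathbb E[b_t^\top b_u]\ge0$ for all $t,u$, then (3.3) holds with no decay assumption. This covers all nonnegative scalar weights.*
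- (c) *If $\delta_t\equiv0$ and $\alpha>3/4$, then for every objective (3.3) is equivalent to (C1).*
- (d) *For each $\alpha$ there are weights with $p=1$, $\delta_t\equiv0$ and $\mathbb E|b_t|^2=O(t^{-\beta_*})$ such that (3.3) fails for every skewed objective.*

The hypotheses compare as follows.

| | Theorem 2 of [1] | Theorem 1 |
|---|---|---|
| Error condition | $\beta>\beta_*$, sufficient | (C1) and (C2), necessary and sufficient |
| Smoothness | Globally Lipschitz Hessian | Expansion of order $\kappa>1$ at $\theta^*$ |
| Step exponent | $(1/2,1)$ | $(0,1)$ |
| Norming | $\sqrt T$ | Regularly varying |

We next let the errors depend on the iterate:

$$\theta_{t+1}=\theta_t-\eta_t\Big[\nabla F(\theta_t)+\sum_sw_{t,s}\,\varepsilon_s(\theta_t)\Big]. \tag{3.4}$$

The rows $w_t=(w_{t,s})_s$ are deterministic, real and finitely supported. If they sum to one and $\varepsilon_s=\nabla f(\cdot,X_s)-\nabla F$, each step uses a weighted combination of sample gradients at the current point.

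An *admissible model* consists of an objective satisfying Assumption 1 with $\kappa=2$, an initial point, and i.i.d. random $C^1$ maps $\varepsilon_s:\mathbb R^p\to\mathbb R^p$ that are centered at every point. We require a deterministic bound $B$ on $|\varepsilon_s(\theta^*)|$ and on the Lipschitz constants of $\varepsilon_s$ and its Jacobian. Let $A_s$ be the Jacobian at $\theta^*$, and let $Q=\operatorname{Cov}\varepsilon_s(\theta^*)$.

With $J_0=0$, put

$$k_T=\sum_{t\le T}w_t,\qquad J_t=(1-t^{-\alpha})J_{t-1}+w_t,\qquad M_T=\sum_{t\le T}t^{-\alpha}J_tw_t^\top .$$

For (3.4), read (C1) and (C2) with $r_t=|J_t|$. The *area* condition is

$$|\operatorname{tr}M_T|+|M_T|_F=o(\sigma_T). \tag{C3}$$

**Theorem 3 (Exact criterion for iterate-dependent errors).** *Let $\sigma_T$ be nondecreasing and regularly varying with index $0<h<\alpha$. Suppose that*

$$\sup_t\sum_s|w_{t,s}|<\infty,\qquad |k_T|^2/\sigma_T^2\to g,\qquad \max_s|k_{T,s}|=o(\sigma_T).$$

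*Then*

$$\frac T{\sigma_T}(\bar\theta_T-\theta^*)\Rightarrow N(0,gH^{-1}QH^{-1})$$

*holds in every admissible model if and only if (C1), (C2) and (C3) hold. Condition (C2) alone implies $\theta_t\to\theta^*$ almost surely.*

The theorem assumes neither bounded iterates nor convex sample losses. For $\sigma_T=\sqrt T$, all three conditions hold if the weights are nonnegative, or if $|w_t|^2=O(t^{-\beta})$ with $\beta>\beta_*$.

### 3.1 Examples

In all three examples $1/2<\alpha<1$ and $\kappa=2$. The first two have $n_t=\xi_{t+1}+b_t$ with $C_0=0$. Appendix A.5 contains the calculations.

**Example 1: General gains.** Let

$$b_t=(1-\gamma_t)b_{t-1}+\gamma_t\varepsilon_t,\qquad \gamma_1=1,\quad 0<\gamma_t\le1 . \tag{3.5}$$

If $\gamma_{t+1}^{-1}-\gamma_t^{-1}\to0$, then

$$\boxed{\sqrt T(\bar\theta_T-\theta^*)\Rightarrow N\big(0,H^{-1}(S+Q)H^{-1}\big).}$$

This covers polynomial gains with any exponent in $[0,1)$. Proposition 4 of [1] requires an exponent in $(\beta_*,1)$.

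For the second estimate of the introduction, take the gain $t^{-1/2}$ and add the increments of

$$t^{5/12}\big[(X_1-X_2)\cos t^{1/3}+(X_3-X_4)\sin t^{1/3}\big].$$

The result is unbiased, has MSE $O(t^{-1/2})$, and has limiting cumulative variance one. It violates (C2), so the CLT fails for every $m\neq0$.

**Example 2: The critical gain.** The recursion with gain $c/t$ is treated in [1] for $c>1/2$. At $c=1/2$, with $b_0=0$, the cumulative covariance diverges and

$$\boxed{\sqrt{T/\log T}\,(\bar\theta_T-\theta^*)\Rightarrow N(0,H^{-1}QH^{-1}).}$$

**Example 3: The area condition is not redundant.** For $s\ge3$ let $w_{t,s}=\mathbf 1\{s=t+2\}$. Choose the first two weights so that

$$(J_{t,1},J_{t,2})=t^{\alpha-1/2}\big(\cos t^{3/2-\alpha},\ \sin t^{3/2-\alpha}\big).$$

The hypotheses of Theorem 3 hold with $\sigma_T=\sqrt T$ and $g=1$, and so do (C1) and (C2). However,

$$M_T(1,2)-M_T(2,1)\sim(3-2\alpha)\sqrt T .$$

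These weights give the classical PR limit for all additive errors, but not for all iterate-dependent errors.

## 4 Variance lower bound and attainability

Consider scalar weights supported on $s\le t$ with $\sum_sw_{t,s}=1$. The single-step error covariance is $|w_t|^2Q$, and the cumulative covariance is $g_TQ$ with $g_T=|k_T|^2/T$. It is shown in [1] that $g_T\ge1$, and that the limit $1$ is attained at a polynomial cost in single-step accuracy. The next result identifies the exact cost.

**Proposition 4 (Exact trade-off).**

- (a) *If $g_T\to g<\infty$ and $\lambda=\limsup_t t|w_t|^2<\infty$, then $\lambda\ge1$ and*
$$g\ \ge\ 2\lambda-2\sqrt{\lambda(\lambda-1)}\ >\ 1 .$$
- (b) *For every $\lambda\ge1$, equality in the first inequality is attained by (3.5) with $\gamma_t=\min\{1,c/t\}$ and $c=\lambda+\sqrt{\lambda(\lambda-1)}$.*
- (c) *For every sequence $1\le\lambda_t\to\infty$, some recursion (3.5) has $|w_t|^2\le\lambda_t/t$ and $g_T\to1$.*

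The weights in (b) and (c) are nonnegative. By Corollary 2(b), when $C_0=0$ they yield the PR covariance $H^{-1}(S+gQ)H^{-1}$ for every $\alpha\in(1/2,1)$.

## A Proofs

Throughout, $\theta^*=0$, and $c,C$ are positive deterministic constants that may change from line to line. We use three standard facts.

- Regular variation gives $\sup_T\sigma_{2T}/\sigma_T<\infty$, $\sigma_{T'}/\sigma_T\to1$ when $T'/T\to1$, and $\sum_{t\le T}\sigma_t/t\sim\sigma_T/h$.
- For $\eta\le1/L$, the map $\theta\mapsto\theta-\eta\nabla F(\theta)$ is $(1-\mu\eta)$-Lipschitz.
- $\Psi$ is convex, increasing and 1-Lipschitz, with $\Psi(ax)\le C(1+a^2)\Psi(x)$. Hence $\Psi(x+y)\le C\Psi(x)+C\Psi(y)$ and $\mathbb E\Psi(|X|)\le C\Psi(\|X\|)$.

### A.1 Auxiliary lemmas

**Lemma 5.** *Let $u_t,f_t\ge0$ satisfy $u_{t+1}\le(1-ct^{-\alpha})u_t+Ct^{-\alpha}f_t$ for large $t$.*

- (a) *For convex nondecreasing $\varphi\ge0$,*
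$$\sum_{t\le T+1}\varphi(u_t)\le O(1)+C'\sum_{t\le T}\varphi(C'f_t),$$
*where $C'$ depends only on $c$ and $C$. The same holds for the pair $(t^{-\alpha}u_t,\,t^{-\alpha}f_t)$.*
- (b) *If $\langle f\rangle_T=o(\sigma_T)$, then $u_T=o(\sigma_T)$. The same holds with $O$ in place of $o$.*
- (c) *Any $f\ge0$ with $\langle f\rangle_T=o(\sigma_T)$ satisfies $\sum_{t\le T}f_t/t=o(\sigma_T)$.*

*Proof.* (a) Convexity and $t^\alpha-(t-1)^\alpha\to0$ give, for large $t$,

$$t^\alpha\varphi(u_{t+1})\le(t-1)^\alpha\varphi(u_t)-\tfrac c2\varphi(u_t)+c\,\varphi(Cf_t/c).$$

Sum over $t$. The rescaled pair satisfies the same recursion because $(t+1)^{-\alpha}\le t^{-\alpha}$.

(b) Let $T^-=\lfloor T-T^\alpha\rfloor$. Iterating over the window gives $u_{T+1}\le e^{-c}u_{T^-+1}+C\langle f\rangle_T$. Since $\sigma$ is nondecreasing, induction shows that $u_T/\sigma_T$ is bounded. In the $o$ case its upper limit $l$ satisfies $l\le e^{-c}l$, so $l=0$.

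(c) The index $t$ lies in the window of every integer $j\in[t,t+t^\alpha)$. Therefore $\sum_{t\le T}f_t/t\le C\sum_{j\le2T}\langle f\rangle_j/j=o(\sigma_T)$. ∎

Define the linear response by $y_1=0$ and $y_{t+1}=(I-\eta_tH)y_t-\eta_tn_t$. Put

$$x_t=-y_{t+1}/\eta_t,\qquad Y_T=\sum_{t\le T}y_t,\qquad U_T=\sum_{t\le T}n_t,\qquad \mathcal E_T=\sum_{t\le T}\Psi(\|y_t\|).$$

**Lemma 6.** *Condition (C1) is equivalent to $\langle\|x\|\rangle_T=o(\sigma_T)$, and (C2) is equivalent to $\mathcal E_T=o(\sigma_T)$. If $\delta_t\equiv0$, then $r_t+\|x_t\|=O(\sigma_t)$.*

*Proof.* For $t\ge2$ we have $x_t=(I-t^{-\alpha}G_t)x_{t-1}+n_t$, where

$$G_t=t^\alpha\big[I-(\eta_{t-1}/\eta_t)(I-\eta_tH)\big]\to DH .$$

Consequently

$$\begin{aligned}x_t-z_t&=(I-t^{-\alpha}G_t)(x_{t-1}-z_{t-1})+t^{-\alpha}(I-G_t)z_{t-1}\\&=(1-t^{-\alpha})(x_{t-1}-z_{t-1})+t^{-\alpha}(I-G_t)x_{t-1}.\end{aligned}$$

So Lemma 5 applies to $u_t=\|x_t-z_t\|$, both with $f_t=r_t$ and with $f_t=\|x_t\|$. Part (b) gives the first equivalence. Part (a), for the rescaled pair and $\varphi=\Psi$, gives the second.

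Finally, $U_t-z_t=(1-t^{-\alpha})(U_{t-1}-z_{t-1})+t^{-\alpha}U_{t-1}$, so $r_t\le2\max_{j\le t}\|U_j\|$. This is $O(\sigma_t)$ when $\delta_t\equiv0$, and Lemma 5(b) transfers the bound to $\|x_t\|$. ∎

**Lemma 7.** *Let $X$ range over the nonzero finite sums $\sum_sC_s\varepsilon_s$, with deterministic matrices $C_s$ having any number of rows. The variables $|X|^2/\|X\|^2$ are uniformly integrable, and $\inf_X\mathbb P(|X|\ge\|X\|/4)>0$.*

*Proof.* Passing to coordinates on the range of $Q$, assume $Q=I$. Then $\|X\|^2=\sum_s|C_s|_F^2$. Given $\epsilon>0$, split $\varepsilon_s$ into a bounded centered part and a centered part of $L^2$ norm at most $\epsilon$. Split $X=X'+X''$ accordingly. Then $\|X''\|\le\epsilon\|X\|$, and expanding the fourth power gives $\mathbb E|X'|^4\le C_\epsilon^4\|X\|^4$. For every event $E$, therefore,

$$\|X\mathbf 1_E\|\le\big(C_\epsilon\mathbb P(E)^{1/4}+\epsilon\big)\|X\|.$$

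This proves uniform integrability. With $E=\{|X|\ge\|X\|/4\}$ and $\epsilon=1/4$, it gives $1\le\frac12+C_{1/4}\mathbb P(E)^{1/4}$. ∎

### A.2 Proof of Theorem 1

**Reductions.** Two trajectories driven by the same sequence $n_t$ have summable distance, by contraction. We may therefore assume $\theta_1=0$.

We have $U_T/\sigma_T\Rightarrow N(0,\Sigma)$, as in [1]. Indeed, after reduction to $Q=I$, the Lindeberg sum is at most

$$\sigma_T^{-2}\sum_s|K_{T,s}|_F^2\ \mathbb E\Big[|\varepsilon_1|^2;\ |\varepsilon_1|\max_s|K_{T,s}|>\epsilon\sigma_T\Big]\to0 .$$

Let $\chi_t=\eta_t^{-1}-\eta_{t-1}^{-1}$, which decreases to zero and is $O(t^{\alpha-1})$. Whenever $a_{t+1}=(I-\eta_tH)a_t-\eta_tf_t$, summation by parts gives

$$H\sum_{t\le T}a_t=-\sum_{t\le T}f_t+\frac{a_1}{\eta_1}-\frac{a_{T+1}}{\eta_T}+\sum_{t=2}^T\chi_ta_t . \tag{A.1}$$

In particular,

$$HY_T=-U_T+x_T+\sum_{t=2}^T\chi_ty_t . \tag{A.2}$$

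If $\delta_t\equiv0$, then (A.2) and Lemma 6 give $\|Y_T\|=O(\sigma_T)$.

**The linear part under (C1).** Let $T'$ minimize $\|x_t\|$ over the window of $T$. Lemma 6 gives

$$\|x_{T'}\|+\|Y_T-Y_{T'}\|\le C\langle\|x\|\rangle_T=o(\sigma_T).$$

Lemma 5(c) gives $\sum_{t=2}^T\chi_t\|y_t\|\le C\sum_{t\le T}\|x_t\|/t=o(\sigma_T)$. Applying (A.2) at $T'$, we get $HY_T=-U_{T'}+o_p(\sigma_T)$. Since $T'$ is deterministic and $T'/T\to1$,

$$HY_T/\sigma_T\Rightarrow N(0,\Sigma). \tag{A.3}$$

**The nonlinear part.** The difference $d_t=\theta_t-y_t$ satisfies $d_1=0$ and

$$\begin{aligned}d_{t+1}&=d_t-\eta_t[\nabla F(y_t+d_t)-\nabla F(y_t)]-\eta_t\rho(y_t)\\&=(I-\eta_tH)d_t-\eta_t\rho(\theta_t).\end{aligned} \tag{A.4}$$

For large $t$, the two lines together give

$$|d_{t+1}|\le(1-\mu\eta_t)|d_t|+C\eta_t\min\{\Psi(|y_t|),\Psi(|\theta_t|)\}. \tag{A.5}$$

Taking expectations and using Lemma 5(a),

$$\sum_{t\le T+1}\mathbb E|d_t|\le C+C\mathcal E_T . \tag{A.6}$$

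Under (C2) this is $o(\sigma_T)$, and for quadratic $F$ we have $d_t\equiv0$. In both cases (3.3) is equivalent to (A.3). This proves (i) and the sufficiency in (iii). From now on $\delta_t\equiv0$.

**Necessity of (C1).** Assume (A.3), and put $m_t=-HY_t$. By Lemma 7, second moments converge, so $\operatorname{Cov}(m_t)/\sigma_t^2\to\Sigma$. Also

$$\sum_{t=2}^T\chi_ty_t=\chi_TY_T+\sum_{t=2}^{T-1}(\chi_t-\chi_{t+1})Y_t$$

has $L^2$ norm $o(\sigma_T)$, since $\chi_t\downarrow0$ and $\|Y_t\|=O(\sigma_t)$. By (A.2), $\|m_t+x_t-U_t\|=o(\sigma_t)$. Thus $\|m_t+x_t\|^2$ and $\|m_t\|^2$ both equal $\sigma_t^2(\operatorname{tr}\Sigma+o(1))$, which means

$$2\,\mathbb E[m_t^\top x_t]=-\|x_t\|^2+o(\sigma_t^2).$$

Let $q_t=\mathbb E[m_t^\top H^{-1}m_t]$. Since $m_{t+1}=m_t+\eta_tHx_t$ and $\|x_t\|=O(\sigma_t)$,

$$q_{t+1}-q_t=-\eta_t\|x_t\|^2+o(\eta_t\sigma_t^2).$$

Sum over the window of $T$. The left side telescopes to $o(\sigma_T^2)$, because $q_t/\sigma_t^2$ converges. Hence $\langle\|x\|^2\rangle_T=o(\sigma_T^2)$. Cauchy–Schwarz and Lemma 6 give (C1), which completes (iii).

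**Necessity of (C2).** Let $F$ be skewed, assume (3.3), and suppose that $\mathcal E_T\ge c\sigma_T$ for infinitely many $T$. We derive a contradiction in four steps.

*Step 1: choice of horizons.* Let $\Theta=\sup_T\sigma_{2T}/\sigma_T$. If $\mathcal E_{2T}>4\Theta\mathcal E_T$, then doubling $T$ multiplies $\mathcal E_T/\sigma_T$ by more than four. This cannot continue indefinitely, since $\mathcal E_T/\sigma_T\le CT$ by Lemma 6. So there is a sequence $T\to\infty$ along which

$$\mathcal E_T\ge c\sigma_T,\qquad \mathcal E_{2T}\le4\Theta\mathcal E_T .$$

We work along this sequence. By (A.6), there is a deterministic $N\in[T,2T]$ with $\mathbb E|d_{N+1}|\le C\mathcal E_T/T$. By (A.6) and $\chi_t\to0$, also $\sum_{t=2}^N\chi_t\mathbb E|d_t|=o(\mathcal E_T)$. Applying (A.1) to the second line of (A.4) yields

$$H\sum_{t\le N}\theta_t=HY_N-\sum_{t\le N}\rho(\theta_t)+o_p(\mathcal E_T). \tag{A.7}$$

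*Step 2: localization.* We find a function $\Phi\ge0$ such that

$$v^\top\rho(e)+\Phi(|e|)\ge\Psi(|e|)\ \text{ for all }e,\qquad \sum_{t\le N}\mathbb E\Phi(|\theta_t|)=o(\mathcal E_T). \tag{A.8}$$

If $h\ge\alpha$, take $\Phi=0$. Otherwise take $\Phi(x)=C(x-\epsilon)_+$, where (3.2) holds for $|e|\le2\epsilon$ and $C$ is large. This gives the first property.

For the second, convexity gives $\Phi(|\theta_t|)\le\Phi(2|y_t|)+\Phi(2|d_t|)$. Apply convexity to (A.5), using $\Psi(x)\le x$, take expectations, and use Lemma 5(a). The result is

$$\sum_{t\le N}\mathbb E\Phi(|\theta_t|)\le C+C\sum_{t\le N}\mathbb E\Phi(C|y_t|)\le C+C\sum_{t\le N}\mathbb E\big[|y_t|^2;\,|y_t|>c\big].$$

Since $h<\alpha$, we have $\|y_t\|=O(t^{-\alpha}\sigma_t)\to0$. By Lemma 7, the last summand is $o(\|y_t\|^2)$, hence $o(\Psi(\|y_t\|))$. This proves (A.8).

*Step 3: the nonlinear term must vanish.* Set

$$V_T=\frac{v^\top HY_N}{\mathcal E_T},\qquad R_T=\frac1{\mathcal E_T}\sum_{t\le N}\big[v^\top\rho(\theta_t)+\Phi(|\theta_t|)\big]\ge0 .$$

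The ratio $\sigma_N/\mathcal E_T$ is bounded, so $V_T$ is centered and bounded in $L^2$. By (3.3), (A.7) and (A.8), $V_T-R_T$ converges along a subsequence to a centered, possibly degenerate, Gaussian law. Pass to a further subsequence on which $(V_T,R_T)\Rightarrow(V,R)$. Then $\mathbb EV=0$ and $\mathbb E(V-R)=0$. Since $R\ge0$, it follows that $R=0$. By (A.8), $\sum_{t\le T}\Psi(|\theta_t|)=o_p(\mathcal E_T)$.

*Step 4: contradiction.* Applying Lemma 5(a) pathwise to (A.5) now gives $\sum_{t\le T}|d_t|=o_p(\mathcal E_T)$. Since $\Psi$ is 1-Lipschitz, $\sum_{t\le T}\Psi(|y_t|)=o_p(\mathcal E_T)$. On the other hand,

$$\frac1{\mathcal E_T}\sum_{t\le T}\Psi(|y_t|)\ge c\sum_{t\le T}\frac{\Psi(\|y_t\|)}{\mathcal E_T}\,\mathbf 1\{|y_t|\ge\|y_t\|/4\}.$$

The sum on the right lies in $[0,1]$, and its mean is bounded away from zero by Lemma 7. It cannot tend to zero in probability.

Thus $\mathcal E_T=o(\sigma_T)$, which is (C2). Part (iii) then gives (C1), proving (ii). ∎

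### A.3 Proof of Corollary 2

Conditions (C1) and (C2) are each preserved under sums and differences of error sequences. The sequence $\xi_{t+1}$ has $r_t^2\le t^\alpha\operatorname{tr}S$ by induction, so it satisfies both. We may therefore let $z_t$, $r_t$ and $U_t$ refer to $b_t$ alone.

**(a)** Induction in $r_t\le(1-t^{-\alpha})r_{t-1}+Ct^{-\beta/2}$ gives $r_t=O(t^{\alpha-\beta/2})$. Then $\beta>2\alpha-1$ gives (C1), and $\beta>1/2$ gives (C2).

**(b)** Put $V_t=\|U_t\|^2=t(\operatorname{tr}\Gamma+o(1))$. The vector $z_{t-1}$ is a combination of $b_1,\dots,b_{t-1}$ with coefficients in $[0,1]$. Hence $0\le\mathbb E[z_{t-1}^\top b_t]\le\mathbb E[U_{t-1}^\top b_t]$, and

$$r_t^2\le(1-t^{-\alpha})r_{t-1}^2+(V_t-V_{t-1}),\qquad V_t\ge V_{t-1}.$$

Iterating from $\lfloor(1-\epsilon)T\rfloor$ gives $r_T^2\le(\epsilon\operatorname{tr}\Gamma+o(1))T$ for every $\epsilon\in(0,1)$. This proves (C1). Summing the recursion gives $\sum_{t\le T}t^{-\alpha}r_{t-1}^2\le V_T$. Splitting into dyadic ranges, $\sum_{t\le T}t^{-2\alpha}r_t^2=O(T^{1-\alpha})$, which proves (C2).

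**(c)** Lemma 6 gives $\sum_{t\le T}t^{-2\alpha}r_t^2=O(T^{2-2\alpha})=o(\sqrt T)$. Apply Theorem 1(iii).

**(d)** Let $\varepsilon_s\in\mathbb R^2$ have identity covariance. Define $b_t=U_t-U_{t-1}$, where $U_0=0$ and

$$U_t=(\cos t^{1-\alpha},\ \sin t^{1-\alpha})\,P_t,\qquad P_t=\begin{cases}t^{\alpha-1/4}\varepsilon_1,&\alpha<3/4,\\[2pt] \sum_{j\le t}j^{-1}\sum_{s\le j}(-1)^s\varepsilon_s,&\alpha\ge3/4.\end{cases}$$

In the first case the only cumulative weight is $o(\sqrt T)$, so $\Gamma=0$ and $K=0$. In the second, $|K_{T,s}|=\sum_{j=s}^Tj^{-1}=O(\log T)$, and the squares sum to $2T-\sum_{j\le T}j^{-1}$. Hence $\Gamma=2$, and the alternating signs give $K=0$. In both cases

$$\|b_t\|\le Ct^{-\alpha}\|P_t\|+\|P_t-P_{t-1}\|=O(t^{-\beta_*/2}).$$

Let $t'$ and $t''$ minimize $r_t$ over the first and last thirds of the window of $T$. The identity

$$U_{t''}-U_{t'}=z_{t''}-z_{t'}+\sum_{t'<t\le t''}t^{-\alpha}z_{t-1}$$

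gives $\|U_{t''}-U_{t'}\|\le C\langle r\rangle_T$. For large $T$, the angles at $t'$ and $t''$ differ by an amount in $[(1-\alpha)/4,1]$. Moreover, $\operatorname{Cov}P_T$ is a multiple of $I$, and $\|P_t-P_T\|=o(\|P_T\|)$ uniformly on the window. It follows that $\langle r\rangle_T\ge c\|P_T\|$.

For $\alpha\ge3/4$ this contradicts (C1). For $\alpha<3/4$, Jensen's inequality shows that each window inside $[T/2,T]$ contributes at least $cT^{\alpha-1/2}$ to the sum in (C2). There are at least $cT^{1-\alpha}$ disjoint such windows, so (C2) fails. Theorem 1(ii) finishes the proof. ∎

### A.4 Proof of Theorem 3

Let $a=\sup_t\sum_s|w_{t,s}|$ and $j_t=\eta_tJ_t$, with $j_0=0$. Induction gives $|j_t|\le aD$. Thus (C2) says that $\sum_{t\le T}|j_t|^2=o(\sigma_T)$. Also

$$j_t-j_{t-1}=\eta_tw_t-\pi_tj_{t-1},\qquad 0\le\pi_t\le C\eta_t, \tag{A.9}$$

for suitable scalars $\pi_t$. Write $\mathcal G_t(\theta)=\nabla F(\theta)+\sum_sw_{t,s}\varepsilon_s(\theta)$. With $\Lambda=L+aB$, this map is $\Lambda$-Lipschitz and satisfies $|\mathcal G_t(\theta)|\le\Lambda(1+|\theta|)$.

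**Almost-sure convergence under (C2).** By (A.9), $|j_t|\ge|j_T|/2$ for $T\le t\le T+c|j_T|T^\alpha$. Hence $|j_T|^3T^\alpha=o(\sigma_T)$. Since $h<\alpha$, there is $\epsilon>0$ with $|j_t|=O(t^{-\epsilon})$.

Fix $\ell\in(0,1)$ with $2\ell\Lambda<1$. Cut time into consecutive blocks $[\tau_i,\tau_{i+1})$, ending each as soon as its step sizes sum to at least $\ell$. For large $i$ this sum is at most $2\ell$. Put

$$\Delta_i(\theta)=\sum_{\tau_i\le t<\tau_{i+1}}\eta_t\sum_sw_{t,s}\varepsilon_s(\theta).$$

For large $i$ this map is 1-Lipschitz. By (A.9) and $\tau_i\ge i$, its coefficient vector has norm $O(i^{-\epsilon})$. Since $|\varepsilon_s(\theta)|\le B(1+|\theta|)$, Hoeffding's inequality gives

$$\sup_\theta\mathbb P\big(|\Delta_i(\theta)|>\ell^2(1+|\theta|)\big)\le C\exp(-c_\ell\, i^{2\epsilon}).$$

Take one finite net for the unit ball and one for each dyadic annulus. This gives $O(i)$ points such that every $\theta$ with $|\theta|\le e^i$ is within $\ell^2(1+|\theta|)$ of one of them. By Borel–Cantelli, almost surely for large $i$,

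$$|\Delta_i(\theta)|\le3\ell^2(1+|\theta|)\quad\text{whenever }|\theta|\le e^i .$$

The bound $1+|\theta_{t+1}|\le(1+\Lambda\eta_t)(1+|\theta_t|)$ shows that $|\theta_{\tau_i}|\le e^i$ eventually. It also gives $|\theta_t-\theta_{\tau_i}|\le C\ell(1+|\theta_{\tau_i}|)$ within block $i$. Replacing $\mathcal G_t(\theta_t)$ by $\mathcal G_t(\theta_{\tau_i})$ throughout the block, we obtain

$$|\theta_{\tau_{i+1}}|\le(1-\mu\ell)|\theta_{\tau_i}|+C\ell^2(1+|\theta_{\tau_i}|),$$

with $C$ independent of $\ell$. For small $\ell$ it follows that $\limsup_t|\theta_t|\le C\ell$. Letting $\ell\downarrow0$ along a sequence proves $\theta_t\to0$ almost surely.

**A change of variables.** Now assume (C1) and (C2). Put

$$n_t=\sum_sw_{t,s}\varepsilon_s(0),\qquad \tilde A_t=\sum_sw_{t,s}A_s,\qquad Z_t=\sum_sj_{t,s}A_s .$$

Dominated convergence gives $\mathbb EA_s=0$. So $\|Z_t\|\le C|j_t|$, and $Z_t\to0$ almost surely by Hoeffding's inequality.

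Let $y_t,x_t,Y_T$ be built from this $n_t$ as in Appendix A.1. Then (A.3) holds with $\Sigma=gQ$. Lemma 6 and $h<\alpha$ give $\|y_t\|\to0$ and $\sum_{t\le T}\|y_t\|^2=o(\sigma_T)$.

Define $\vartheta_t=(I+Z_{t-1})\theta_t$. By (A.9),

$$\vartheta_{t+1}-\vartheta_t=-\eta_t(I+Z_t)\mathcal G_t(\theta_t)+\eta_t\tilde A_t\theta_t-\pi_tZ_{t-1}\theta_t .$$

Uniformly in $t$ and $\theta$, we have both $\mathcal G_t(\theta)=n_t+(H+\tilde A_t)\theta+O(|\theta|^2)$ and $\mathcal G_t(\theta)=n_t+O(|\theta|)$. The terms $\tilde A_t\theta_t$ cancel, and $d_t:=\vartheta_t-y_t$ satisfies

$$d_{t+1}=(I-\eta_tH)d_t-\eta_t(Z_tn_t+\mathcal R_t),\qquad |\mathcal R_t|\le C|\theta_t|\big(|\theta_t|+|Z_{t-1}|+|Z_t|\big). \tag{A.10}$$

**Remainders.** Almost surely for large $t$, we have $|\theta_t|\le2(|y_t|+|d_t|)$ and $|\mathcal R_t|\le\frac\mu2(|y_t|+|d_t|)$. Since $|n_t|\le aB$, eventually

$$|d_{t+1}|\le(1-\mu\eta_t/2)|d_t|+C\eta_t(|y_t|+|Z_t|). \tag{A.11}$$

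Lemma 5(a), applied pathwise with $\varphi(x)=x^2$, gives $\sum_{t\le T}|d_t|^2=o_p(\sigma_T)$. Therefore

$$\sum_{t\le T}\big(|\mathcal R_t|+|\vartheta_t-\theta_t|\big)=o_p(\sigma_T).$$

By (A.11), $u_t=t^\alpha|d_t|$ eventually satisfies the recursion of Lemma 5, with deterministic constants and $f_t=t^\alpha(|y_t|+|Z_t|)$. Let $\hat u_t$ solve that recursion with equality, starting from zero at a large deterministic time. Then $u_t\le\hat u_t+o(1)$ almost surely.

Since $\mathbb Ef_t\le C(\|x_{t-1}\|+r_t)$, Lemma 6 gives $\langle\mathbb Ef\rangle_T=o(\sigma_T)$. Lemma 5(b) then gives $\mathbb E\hat u_t=o(\sigma_t)$. Hence $u_{T+1}+\sum_{t\le T}u_t/t=o_p(\sigma_T)$. This bounds the last three terms of (A.1) for the recursion (A.10), and we conclude that

$$H\sum_{t\le T}\theta_t=HY_T-D\sum_{s,s'}M_T(s,s')\,A_s\varepsilon_{s'}(0)+o_p(\sigma_T). \tag{A.12}$$

**Sufficiency.** The double sum in (A.12) has mean $\operatorname{tr}(M_T)\,\mathbb E[A_1\varepsilon_1(0)]$. Its diagonal terms are independent. Its off-diagonal terms are centered, and are orthogonal for distinct unordered pairs $\{s,s'\}$. Its $L^2$ norm is thus at most $C(|\operatorname{tr}M_T|+|M_T|_F)$. Under (C3), the CLT follows from (A.3).

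**Necessity.** Suppose the CLT holds in every admissible model. Take a skewed scalar objective and constant maps $\varepsilon_s$ equal to independent random signs. Theorem 1(ii) gives (C1) and (C2), so (A.12) holds in every admissible model.

Next take $p=2$, $F(\theta)=|\theta|^2/2$, and let $\varepsilon_s$ be the gradient of $\zeta_s\theta^{(1)}+\zeta_s'\theta^{(1)}\theta^{(2)}$. Here $\zeta_s,\zeta_s'$ are symmetric random signs. The second coordinate vanishes both in $Y_T$ and in the asserted limit law, while $A_s\varepsilon_{s'}(0)=(0,\zeta_s'\zeta_{s'})^\top$. So (A.12) forces

$$\zeta'^\top M_T\zeta=o_p(\sigma_T).$$

If $\zeta'$ is independent of $\zeta$, two applications of Lemma 7 give $|\zeta'^\top M_T\zeta|\ge|M_T|_F/16$ with probability bounded below. Hence $|M_T|_F=o(\sigma_T)$. If $\zeta'=\zeta$, the form has mean $\operatorname{tr}M_T$ and variance at most $2|M_T|_F^2$. Hence $\operatorname{tr}M_T=o(\sigma_T)$. ∎

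**The two cases stated after Theorem 3.** Conditions (C1) and (C2) follow from Appendix A.3. If $|w_t|^2=O(t^{-\beta})$, both terms of (C3) are at most

$$\sum_{t\le T}t^{-\alpha}|J_t||w_t|\le C\sum_{t\le T}t^{-\beta}=o(\sqrt T).$$

For nonnegative weights we have, entrywise,

$$0\le M_T\le\sum_{t\le T}t^{-\alpha}\big(k_tk_t^\top-k_{t-1}k_{t-1}^\top\big).$$

Summation by parts and $|k_t|^2=O(t)$ bound the trace and the Frobenius norm by $O(T^{1-\alpha})$.

### A.5 Derivations for the examples

**General gains.** The weights are $w_{t,s}=\gamma_s\Pi_{t,s}$, where $\Pi_{t,s}=\prod_{j=s+1}^t(1-\gamma_j)$. They are nonnegative and each row sums to one. The identity

$$\frac{\Pi_{t,s}}{\gamma_t}-\frac{\Pi_{t+1,s}}{\gamma_{t+1}}=\Pi_{t,s}\big(1+\gamma_t^{-1}-\gamma_{t+1}^{-1}\big)$$

shows, by telescoping, that $\sup_Tk_{T,s}$ is finite for each $s$ and at most $1+o(1)$ as $s\to\infty$. Since $\sum_sk_{T,s}=T$, we get $|k_T|^2/T\to1$. Corollary 2(b) applies with $\Gamma=Q$.

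If also $\gamma_t^{-1}-\gamma_{t-1}^{-1}\le1$ for all $t\ge2$, then $(1-\gamma_t)\gamma_{t-1}\le\gamma_t$. Induction gives

$$|w_t|^2\le\max_sw_{t,s}\le\gamma_t. \tag{A.13}$$

Up to scale, the perturbation in Example 1 is the first construction of Appendix A.3(d) with $\alpha=2/3$. It has MSE $O(t^{-1/2})$ and negligible cumulative variance, and it violates (C2). The unperturbed estimate satisfies (C2) and (A.13). So their sum has MSE $O(t^{-1/2})$ and violates (C2). The objective is skewed, since $F'''(\theta^*)=-2\operatorname{sech}^2\theta^*\tanh\theta^*\ne0$ in the original coordinates.

**The critical gain.** Here

$$w_{t,s}=\frac1{2s}\prod_{j=s+1}^t\Big(1-\frac1{2j}\Big)=\frac{1+O(1/s)}{2\sqrt{st}} .$$

Thus $k_{T,s}=\sqrt{T/s}\,(1+O(1/s))+O(1)$ and $|k_T|^2=T\log T+O(T)$. Assumption 2 holds with $\sigma_T^2=T\log(T+1)$ and $\Sigma=Q$. Since $\mathbb E|b_t|^2=O(t^{-1}\log t)$, the bounds of Appendix A.3(a) give (C1) and (C2).

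**Area.** Put $\phi_t=t^{3/2-\alpha}$. The increments of $J_{t,1}$ and $J_{t,2}$ are bounded, so the rows have bounded absolute sums. Also $r_t^2\le t^\alpha+t^{2\alpha-1}\le2t^\alpha$, which gives (C1) and (C2). Next,

$$k_{T,1}=J_{T,1}+\sum_{t\le T}t^{-\alpha}J_{t-1,1}=O(T^{\alpha-1/2})+\sum_{t<T}t^{-1/2}\cos\phi_t=o(\sqrt T),$$

by summation by parts and the equidistribution of $\phi_t$ modulo $2\pi$. The same holds for $k_{T,2}$, so $g=1$. Finally,

$$M_T(1,2)-M_T(2,1)=\sum_{t=2}^Tt^{-\alpha}(1-t^{-\alpha})\,[t(t-1)]^{\alpha-1/2}\sin(\phi_t-\phi_{t-1}),$$

and the summand is asymptotic to $(3/2-\alpha)t^{-1/2}$.

### A.6 Proof of Proposition 4

**(a)** The argument is modeled on the usual proof of Hardy's inequality. Let $\mathbf 1\in\mathbb R^t$ be the all-ones vector. Normalization gives

$$|k_t-\mathbf 1|^2=t(g_t-1),\qquad |w_t-\mathbf 1/t|^2=|w_t|^2-1/t,$$

so $g\ge1$ and $\lambda\ge1$. It also gives

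$$|k_t|^2-|k_{t-1}|^2=2+2(k_t-\mathbf 1)^\top(w_t-\mathbf 1/t)-|w_t|^2 .$$

Average over $t\le T$, apply Cauchy–Schwarz to each inner product, and let $T\to\infty$. The result is

$$|g-2|\le2\sqrt{(g-1)(\lambda-1)},$$

which is equivalent to $g^2\le4\lambda(g-1)$. The smaller root of this quadratic is $2\lambda-2\sqrt{\lambda(\lambda-1)}$, and it exceeds one.

**(b)** For gain $c/t$ with $c>1/2$, equations (3.18) and (3.20) of [1] give

$$t|w_t|^2\to\frac{c^2}{2c-1},\qquad g_T\to\frac{2c}{2c-1}.$$

Capping the gain at one changes only finitely many columns, each of size $O(t^{-c})$, so both limits are unchanged. For the stated $c$ they equal $\lambda$ and $2\lambda-2\sqrt{\lambda(\lambda-1)}$.

**(c)** Put $\tilde\lambda_t=\inf_{j\ge t}\lambda_j$ and $\gamma_t^{-1}=1+\sum_{j=2}^t\tilde\lambda_j^{-1}$. The increments of $\gamma_t^{-1}$ lie in $(0,1]$ and tend to zero, so $g_T\to1$ by Appendix A.5. Since $\gamma_t^{-1}\ge t/\lambda_t$, (A.13) gives $|w_t|^2\le\lambda_t/t$. ∎
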